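# On the Limits of Robust Control Near the Unit Circle: Jordan Chains, Small Divisors and the Critical Disturbance Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a state constraint set be if a linear system is to withstand nearly the largest disturbance that its bounded actuators can oppose? We study this question for reachable discrete-time systems of spectral radius one and for their slightly unstable multiples. For arbitrary convex sets, we give a closed-form condition under which a robust control invariant set exists. Up to plant-dependent constants, it involves only the size $d$ of the largest Jordan block on the unit circle and the closest approach to 1 of products of the unit-circle eigenvalues. The condition is optimal in the worst case over disturbance shapes, under a curvature assumption on the actuators and, for a lone complex block, a Diophantine assumption. In that worst case, with $r$ badly approximable independent frequencies, tolerating a fraction $1-\varepsilon$ of the limiting disturbance takes a state set of size $\varepsilon^{1-d(1+r/2)}$. Likewise, multiplying the state matrix by $\rho$ slightly above one costs a fraction of order $(\rho-1)^{2/(r+2)}$. For single-input systems with $r\le1$, ordinary actuator attacks attain these orders. We also find the critical disturbance exactly for single-input systems whose characteristic polynomial has a dominant constant term, when the state set is large enough.

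## I. Introduction

A constrained linear system can be kept safe for all time precisely when its state constraint set contains a robust control invariant set [1]. As the disturbance set is scaled up, such sets cease to exist at a critical value $\alpha^*$. This number sizes the actuators that a designer must provide and the attack that an adversary must mount. It has been studied for autonomous systems in [2], and invariant sets for given data can be approximated numerically [3].

Trodden, Maestre and Ishii [4], [5] sought a description of $\alpha^*$ in terms of the spectrum. They obtained closed-form upper bounds by evaluating support functions along eigenvectors and first generalized eigenvectors, assuming rational angles for complex eigenvalues. They left open the treatment of longer Jordan chains, the reason why the bounds are sometimes conservative, and the converse problem of guaranteeing existence. On the unit circle their limiting eigenvector bounds do not involve the state constraints. Yet for their double integrator that bound is 1, while the computed value is about $0.91$.

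Systems with eigenvalues on the unit circle include rigid bodies and undamped structures. They are the borderline case for global stabilization by bounded feedback [6], and controllers are known that keep their states bounded under certain classes of disturbances [7], [8]. Exact conditions in which the input set dominates the disturbance set are available for pure integrators [9] and for steering exactly to a point [10]. Averaged support functions, which replace this pointwise comparison below, come from the asymptotic theory of reachable sets [11]. To our knowledge, these works do not determine how the state set must grow as the disturbance approaches its limit.

This paper determines that growth. Let $\bar\alpha$ be the scaling at which the disturbance matches the actuators on average. Scale the state set by $R$ and the state matrix by $\rho\ge1$.

- Theorem 1 gives values of $R$ and $\rho$ that guarantee $\alpha^*\ge(1-\varepsilon)\bar\alpha$. It allows any number of inputs, any Jordan structure and any angles.
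- Theorem 2 shows that these values are optimal up to constants, in the worst case over disturbance shapes. When irrational angles are present it needs a curvature assumption, and for a lone complex block it needs a badly approximable angle.

When both theorems apply and the angles are badly approximable, the worst relative loss $1-\alpha^*/\bar\alpha$ has order

$$
(\rho-1)^{\frac{2}{r+2}}+R^{-\frac{2}{(r+2)d-2}} .
$$

Theorem 3 shows that an attack on the actuator of a single-input plant attains this order when $r\le1$. Jordan structure and arithmetic interact. A double integrator with a fraction $\varepsilon$ of spare authority needs a state set of size $\varepsilon^{-1}$. Attaching one undamped mode with a badly approximable angle raises this to $\varepsilon^{-2}$.

The proofs borrow three classical ideas: Ingham's treatment of separated frequencies [12], positive kernels of Korovkin type [13], and the martingale splitting used in repeated games [14].

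Section II states the problem and Section III develops the tools. Section IV contains the main results. Section V treats two classes of single-input plants, Section VI gives examples, and Section VII concludes. Technical proofs are in the Appendix.

*Notation:* The Euclidean norm and unit ball are $|\cdot|$ and $\mathbb B$. The Minkowski sum is $\oplus$, and $h_Y(z)=\sup_{y\in Y}z^\top y$. A C-set is compact, convex and contains the origin; a PC-set also has the origin in its interior. The mean of a sequence is $\mathbf M_t[a_t]=\lim_{L\to\infty}\frac1L\sum_{t=0}^{L-1}a_t$. The even part of a function is $f^{\rm e}(z)=\frac12(f(z)+f(-z))$. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$.

## II. Problem statement

We consider the family of systems

$$
x_{t+1}=\rho Ax_t+Bu_t+w_t,\qquad (x_t,u_t,w_t)\in RX\times U\times\alpha W, \tag{1}
$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The controller sees $x_t$, but not $w_t$, before it chooses $u_t$.

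**Assumption 1.** The pair $(A,B)$ is reachable and $A$ has spectral radius one. The sets $X$ and $U$ are PC-sets and $W$ is a C-set. The parameters satisfy $R\ge1$ and $1\le\rho\le\rho_0$, where $\rho_0>1$ is fixed so that $\rho_0|\lambda|<1$ for every stable eigenvalue $\lambda$ of $A$.

**Definition 1.** A non-empty set $\Omega$ is *robust control invariant* (RCI) if every $x\in\Omega$ has an input $u\in U$ with $\rho Ax+Bu\oplus\alpha W\subseteq\Omega$. The *critical scaling* $\alpha^*(W,R,\rho)$ is the supremum of those $\alpha\ge0$ for which $RX$ contains an RCI set.

Put $V=-BU$. Let $E$ be the span of the real and imaginary parts of those eigenvectors of $A^\top$ whose eigenvalues have modulus one. For $z\in E$, define

$$
\bar h_Y(z)=\mathbf M_t\big[h_Y((A^\top)^tz)\big],\qquad
\bar\alpha(W)=\inf_{z\in E\setminus\{0\}}\frac{\bar h_V(z)}{\bar h_W(z)} . \tag{2}
$$

Both $\alpha^*$ and $\bar\alpha$ scale inversely with $W$, so we normalize. Let $\mathcal W$ be the family of C-sets $W\subseteq\kappa\mathbb B$ with $\bar\alpha(W)=1$. Here $\kappa$ is any fixed number that is sufficiently large in terms of $(A,B,U)$. Every PC-set has a multiple in such a family. Our aim is to determine the worst relative loss

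$$
\Delta(R,\rho)=\sup_{W\in\mathcal W}\big(1-\alpha^*(W,R,\rho)\big).
$$

The answer uses the following spectral data. Let $d$ be the size of the largest Jordan block of $A$ on the unit circle. Let $\Gamma$ be the multiplicative group generated by the unit-circle eigenvalues, and let $r$ be its rank. Thus $r$ counts the independent frequencies, and $r=0$ means that all angles are rational multiples of $\pi$.

Let $\Gamma_N$ be the set of products of at most $N$ unit-circle eigenvalues, with repetition allowed. It contains 1 and is closed under inversion. Put

$$
\gamma_N=\min_{\chi\in\Gamma_N\setminus\{1\}}|\chi-1|,\qquad
T_N=\frac{N^2}{\gamma_N},\qquad R_N=\frac{T_N^{\,d}}{N^2}, \tag{3}
$$

with $\gamma_N=1$ if $\Gamma=\{1\}$. The points of $\Gamma_{\lfloor N/2\rfloor}$ are at least $\gamma_N$ apart, and $\#\Gamma_N\asymp N^r$. Hence $\gamma_N\le CN^{-r}$.

**Definition 2.** The spectrum is *badly approximable* if $\gamma_N\ge cN^{-r}$ for all $N\ge1$.

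This always holds when $r=0$. For $r\ge1$ it holds, for example, for the angles $2\pi\,2^{j/(r+1)}$, $j=1,\dots,r$ [15].

Throughout, constants depend only on $(A,B,X,U,\kappa,\rho_0)$ and may change from line to line. So does the meaning of "large $N$".

## III. Invariant sets, averages and Jordan chains

This section fixes coordinates, restates invariance as an inequality, and gives the three results on which the main theorems rest.

### A. Preliminaries

Stable modes may be discarded. Indeed, an RCI set projects to an RCI set of the unit-circle subsystem. Conversely, for $\alpha\le1$ and $W\in\mathcal W$, a fixed ellipsoid is invariant for the stable subsystem under all inputs and disturbances. A change of coordinates, or the replacement of $X$ by $\mathbb B$, alters $R$ only by a constant factor.

In the proofs we therefore take $X=\mathbb B$ and write the state space as an orthogonal sum of Jordan chains. Chain $i$ is $\mathbb R^{d_i}$ if $\lambda_i=\pm1$. It is $\mathbb C^{d_i}$, regarded as a real space, if it represents a conjugate pair $\lambda_i,\bar\lambda_i$. Then

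$$
A=S(I+J),\qquad A^\top=(I+J^\top)S^{-1}.
$$

The orthogonal map $S$ multiplies chain $i$ by $\lambda_i$. The shift $J$ sends coordinate $j$ of each chain to coordinate $j+1$, and it commutes with $S$.

We call the $j$th coordinates of all chains the *level* $x^{(j)}$ of $x$. The space $E$ is the first level, and $A^\top z=S^{-1}z$ on $E$. Let $\Pi$ be the orthogonal projection onto $E$. Let $E_*\subseteq E$ be the first level of one chain of length $d$.

The closure $G$ of the powers of $S$ is a compact abelian group. The mean in (2) exists and equals the Haar integral $\int_G h_Y(gz)\,dg$. If $\bar h_V(z)=0$, then $B^\top(A^\top)^tz=0$ for all $t$, so $z=0$ by reachability. Consequently

$$
\bar h_V(z)\ge c|z|\qquad(z\in E). \tag{4}
$$

**Lemma 1.** If $R\mathbb B$ contains an RCI set, there is a function $F$ such that $F-\alpha h_W$ is sublinear, $|F(z)|\le R|z|$, and

$$
\rho F(A^\top z)\le F(z)+D(z)\qquad(z\in\mathbb R^n), \tag{5}
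$$

where $D=h_V-\alpha h_W$. The same holds with $F,h_W,D$ replaced by their even parts, and then $F$ is a seminorm.

*Proof.* Let $\Omega$ be RCI under the feedback $\mu$. Let $Y$ be the closed convex hull of $\{\rho Ax+B\mu(x):x\in\Omega\}$. Then

$$
Y\oplus\alpha W\subseteq\overline{\operatorname{conv}}\,\Omega,\qquad
\rho A\,\overline{\operatorname{conv}}\,\Omega\subseteq Y\oplus V .
$$

Take $F=h_Y+\alpha h_W$. For the last claim, average over $z$ and $-z$. ∎

### B. Some new results

The first result replaces the infinite average (2) by a finite one. Support functions need not be differentiable, but convexity still makes the error of second order.

**Lemma 2.** For large $N$ there are an integer $L\le C/\gamma_N$ and weights $\omega_0,\dots,\omega_{L-1}\ge0$, of sum one, such that

$$
\Big|\sum_{t=0}^{L-1}\omega_t\,h_Y(S^tz)-\bar h_Y(z)\Big|\le \frac{C}{N^2}\,|z|\max_{y\in Y}|y|
$$

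for every C-set $Y$ and every $z\in E$.

The second result measures the cost of slowly removing a state, or a direction, along a Jordan chain. Write $\|x\|_T=\max_jT^{-j}|x^{(j)}|$.

**Lemma 3.** Let $T\ge4n$ be an integer.

(a) Suppose $\rho\le1+2/T$. In the absence of disturbances, every $x$ can be steered to the origin in $T$ steps with $|u_t|\le C\|x\|_T$ and $|x_t|\le CT^d\|x\|_T$.

(b) For each unit vector $e\in E_*$ there are vectors $q_0=e,q_1,\dots,q_T=0$ with

$$
|q_t|\le C,\qquad |q_t-\Pi q_t|\le C/T,\qquad |A^\top q_{t+1}-q_t|\le CT^{-d}.
$$

The third result is our test for non-existence. Its hypothesis says that the attacker gains from a small random change in the direction in which it pushes.

**Lemma 4.** Fix $b\ge1$. Let a seminorm $F\le R|\cdot|$ satisfy (5) for some function $D$ with Lipschitz constant at most $b$. For unit vectors $z^0\in E$ and $e\in E_*$, put

$$
f_t(s)=F\big(S^t(z^0+se)\big).
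$$

Let $\sigma>0$, let $L,N$ be positive integers, and put $\delta=b/N$ and $T=LN^2$. Suppose that

1. $D(z)\le b\sigma|z|$ for all $z\in E$;
2. $\frac12[f_{t+L}(s+\delta)+f_{t+L}(s-\delta)]\ge f_t(s)+\sigma L$ for all $t\ge0$ and $|s|\le1/b$.

If $N$ and $\sigma T$ exceed a suitable constant, then

$$
\rho-1\le C/T\qquad\text{and}\qquad R\ge c\,\sigma T^d .
$$

The constants here may also depend on $b$.

These lemmas are proved in Appendices A–C.

## IV. For which values of $\alpha$ does an invariant set exist?

We first construct a controller. We then show that, in the worst case, no controller does essentially better.

### A. A closed-form condition for existence

**Theorem 1.** Let Assumption 1 hold and let $N$ be large. If

$$
R\ge CR_N\qquad\text{and}\qquad \rho-1\le1/T_N, \tag{6}
$$

then $\alpha^*(W,R,\rho)\ge1-CN^{-2}$ for every $W\in\mathcal W$. Moreover, $\alpha^*(W,R,1)\le1$ for every $R$.

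*Proof.* For the last claim, apply (5) at the points $S^tz$, with $z\in E$, and average over $t$. The terms in $F$ telescope, which leaves $\alpha\bar h_W(z)\le\bar h_V(z)$.

For the first claim, take $L$ and $\omega$ from Lemma 2. Put $T=\lceil T_N\rceil$ and $\varepsilon=C_1N^{-2}$, with $C_1$ to be chosen. Note that $L/T\le CN^{-2}$.

We have $\bar h_W\le\bar h_V$ on $E$, and $\bar h_V$ is invariant under $S$. For $C_1$ large, Lemma 2 and (4) therefore give

$$
(1-\varepsilon)\sum_j\omega_jh_W(S^jz)\le\Big(1-\frac\varepsilon2\Big)\sum_j\omega_jh_V(S^{j+L}z)\qquad(z\in E).
$$

This is an inclusion between two compact convex subsets of $E$. It says that for any $w_s,\dots,w_{s+L-1}\in(1-\varepsilon)W$ there are inputs $u^s_0,\dots,u^s_{L-1}\in(1-\varepsilon/2)U$ with

$$
\sum_j\omega_j\,\Pi\big(S^{-j}w_{s+j}+S^{-j-L}Bu^s_j\big)=0 . \tag{7}
$$

Start from $x_0=0$ and set $w_t=0$ for $t<0$. We write the trajectory as a sum of *packets*, one for each integer $s>-L$. Packet $s$ starts from zero and has three stages.

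1. At time $s+j$, for $0\le j<L$, it receives the disturbance $\omega_jw_{s+j}$.
2. At time $s+L+j$, for $0\le j<L$, it receives the input $\omega_ju^s_j$.
3. From time $s+2L$ it is steered to zero in $T$ steps by Lemma 3(a).

The weights sum to one, so the packets account for the whole disturbance. The controller applies the sum of their inputs. This uses only past disturbances, which are known from past states.

During the first two stages, level $j$ of a packet is at most $CL^{j-1}$. At the end of stage 2, its first level would be zero if $\rho=1$, by (7). In general that level is at most $CL(\rho-1)\le CL/T$. The packet therefore enters stage 3 with

$$
\|x\|_T\le CL/T^2 .
$$

At any time, the stage 2 inputs sum to a point of $(1-\varepsilon/2)U$, by convexity. At most $T$ packets are in stage 3, so their inputs sum to at most $CL/T\le CN^{-2}$. This constant does not depend on $C_1$. For $C_1$ large the sum lies in $(\varepsilon/2)U$, and the total input is admissible.

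Finally, the state is bounded by

$$
2L\cdot CL^{d-1}+T\cdot CT^d\cdot\frac{L}{T^2}\le CLT^{d-1}\le CR_N .
$$

The set of all states visited under all disturbance sequences is thus an RCI set in $CR_N\mathbb B$ for $\alpha=1-\varepsilon$. ∎

In particular, $\alpha^*(W,R,1)\to\bar\alpha(W)$ as $R\to\infty$, whatever the angles. If $r=0$ and $d=1$, then $R_N$ is bounded and the limit is reached at finite $R$.

### B. The condition is optimal

When irrational angles are present, we build a bad disturbance set by adding a ripple to the averaged input set. This needs some curvature.

**Assumption 2.** For some $c>0$, the function $\bar h_V(z)-c|z|$ is locally convex on a non-empty open cone in $E\setminus\{0\}$.

**Proposition 1.** Let $r\ge1$. Assumption 2 holds in each of the following cases:

(a) $B$ has rank $n$ and $U$ is an ellipsoid;

(b) $m=1$, and no quotient of two distinct unit-circle eigenvalues is a root of unity.

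The proof is in Appendix D.

**Theorem 2.** Let Assumption 1 hold. If $r\ge1$, let Assumption 2 hold. If $r\ge1$ and $\dim E=2$, suppose also that the spectrum is badly approximable. Then, for large $N$, either of the inequalities

$$
R\le cR_N,\qquad \rho-1\ge C/T_N
$$

implies $\Delta(R,\rho)\ge cN^{-2}$.

*Proof.* Put $\varepsilon=c_1N^{-2}$, with $c_1$ small, and $\alpha=1-\varepsilon$. Suppose that $\Delta(R,\rho)<\varepsilon$. Lemma 1 then applies at this $\alpha$ to every $W\in\mathcal W$. It suffices to deduce that $R\ge cR_N$ and $\rho-1\le C/T_N$.

*The case $r=0$.* Take $W=V$ and use the even parts in Lemma 1, so that $D=\varepsilon h_V^{\rm e}$. By reachability, some unit vector $e\in E_*$ has $B^\top e\ne0$. Since $F-\alpha h_V^{\rm e}$ is a seminorm, $F(e)\ge c$.

Apply (5) along the vectors of Lemma 3(b), with $T=N^2$, and sum. This gives

$$
c\le F(e)\le C\varepsilon N^2+CRN^{2-2d}.
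$$

For $c_1$ small it follows that $R\ge cN^{2d-2}$. Also, $F(S^{t+1}e)\ge\rho F(S^te)-C\varepsilon$. This sequence is bounded only if $(\rho-1)F(e)\le C\varepsilon$. Since $\gamma_N\asymp1$, both claims follow.

From now on let $r\ge1$, so that $\gamma_N\to0$.

*Step 1: the disturbance set.* Let $z_i$ be the real or complex coordinate of $z\in E$ in chain $i$, and let $z_*$ be its coordinate in $E_*$. Choose $\chi=\prod_i\lambda_i^{m_i}$ with $\sum_i|m_i|\le N$ and $|\chi-1|=\gamma_N$. Where all coordinates are non-zero, define

$$
\Psi(z)=e^{\mathrm iN|z_*|/|z|}\prod_i\Big(\frac{z_i}{|z_i|}\Big)^{2m_i}.
$$

Then $\Psi$ is even and $\Psi(Sz)=\chi^2\Psi(z)$. For large $N$, $\chi^2\ne1$.

We may take the cone $O$ of Assumption 2 to be $G$-invariant and to contain only points with all coordinates non-zero. Fix a unit vector $z^0\in O$. By averaging a bump function over $G$, choose a function $\eta\ge0$ with $\eta(z^0)=1$ that is $G$-invariant, homogeneous of degree one, and smooth away from the origin. Its support on the unit sphere is to be a compact subset of $O$. Put

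$$
h(z)=\bar h_V(z)+aN^{-2}\,\eta(z)\operatorname{Re}\Psi(z)\qquad(z\in E).
$$

On the unit sphere, the Hessian of $\eta\operatorname{Re}\Psi$ has norm at most $CN^2$ and annihilates $z$. The Hessian of $|z|$ there is the projection onto $z^\perp$. By Assumption 2, $h$ is therefore locally convex away from the origin for a small $a>0$ independent of $N$. Since $\dim E\ge2$, continuity makes it convex on all of $E$. By (4), it is also non-negative for small $a$.

Hence $h$ is the support function of a C-set $W\subseteq E$. The ripple has mean zero along every orbit, so $\bar h_W=\bar h_V$ on $E$. Thus $W$ and all its rotations $S^jW$ belong to $\mathcal W$.

*Step 2: averaging the actuators.* Let $F_j$ be given by Lemma 1 for the set $S^jW$. Since $S$ commutes with $A^\top$, the function $F_j(S^jz)$ satisfies (5) with

$$
D(z)=h_V(S^jz)-\alpha h_W(z).
$$

Average over $0\le j<M$. The functions are uniformly Lipschitz, so the averages converge along a subsequence as $M\to\infty$. Taking even parts, we obtain a seminorm $F\le R|\cdot|$ that satisfies (5). The resulting $D$ has a bounded Lipschitz constant, and

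$$
D=\varepsilon\,\bar h_V^{\rm e}-\alpha aN^{-2}\,\eta^{\rm e}\operatorname{Re}\Psi\qquad\text{on }E. \tag{8}
$$

*Step 3: staying on a crest of the ripple.* We choose $e\in E_*$ so that

$$
\Psi\big(S^t(z^0+se)\big)=\chi^{2t}e^{\mathrm i\vartheta(s)},\qquad |\vartheta'(s)|\ge cN, \tag{9}
$$

for $s$ in a fixed neighbourhood of zero.

- If $\dim E>2$, there is more than one chain. Take $e=z^0_*/|z^0_*|$. Along this line the factors $z_i/|z_i|$ are constant, while $|z_*|/|z|$ has a positive derivative.
- If $\dim E=2$, take $e=\mathrm iz^0$. Then $\vartheta'(s)=2m_1/(1+s^2)$. Bad approximability gives $c/|m_1|\le\gamma_N\le C/N$, so $|m_1|\ge cN$.

We apply Lemma 4 with $\sigma=a/(32N^2)$, $L=\lfloor1/(4\gamma_N)\rfloor$ and a large constant $b$. Its first condition follows from (8).

For the second, let $|s|\le1/b$. By (9), there are points $s_-\le s\le s_+$, within $\delta=b/N$ of $s$, at which $\Psi(S^t(z^0+s_\pm e))=1$. For $1\le j\le L$ we have $|\chi^{2j}-1|\le2j\gamma_N\le\frac12$. Hence, at the points $S^{t+j}(z^0+s_\pm e)$,

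$$
\operatorname{Re}\Psi\ge\tfrac12,\qquad \eta^{\rm e}\ge\tfrac14 .
$$

For $c_1$ small, (8) gives $D\le-\sigma$ at these points. By (5) and $F\ge0$,

$$
f_{t+L}(s_\pm)\ge f_t(s_\pm)+\sigma L .
$$

Let $s'$ be a random variable with values $s_\pm$ and mean $s$. Using the convexity of $f_t$ and then of $f_{t+L}$,

$$
f_t(s)+\sigma L\le\mathbb Ef_{t+L}(s')\le\tfrac12\big[f_{t+L}(s+\delta)+f_{t+L}(s-\delta)\big].
$$

This is the second condition. Finally, $T=LN^2\asymp T_N$ and $\sigma T\asymp1/\gamma_N\to\infty$. Lemma 4 gives both claims. ∎

**Corollary 1.** Let Assumption 1 hold, let the spectrum be badly approximable, and let Assumption 2 hold if $r\ge1$. For large $R$ and for $\rho$ near one,

$$
\Delta(R,\rho)\asymp(\rho-1)^{\frac2{r+2}}+R^{-\frac2{(r+2)d-2}} . \tag{10}
$$

The second term is omitted when $(r,d)=(0,1)$.

*Proof.* Here $T_N\asymp N^{r+2}$ and $R_N\asymp N^{(r+2)d-2}$. Take $N$ as large as Theorem 1 allows and as small as Theorem 2 allows. ∎

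**Remark 1.** For almost every choice of the $r$ independent angles, the Borel–Cantelli lemma gives $\gamma_N=N^{-r+o(1)}$. When the theorems apply, the exponents in (10) then hold up to $o(1)$. If $A$ has rational entries, Baker's lower bound for linear forms in logarithms [16] gives $\gamma_N\ge N^{-C}$ for large $N$. A state set of size polynomial in $1/\varepsilon$ then always suffices.

**Remark 2.** The averaging in (2) cannot be omitted. Let $A$ be the planar quarter-turn, $B=(1,0)^\top$, $U=[-1,1]$ and $W=[-1,1]^2$. Then $\bar\alpha=\frac12$, and Theorem 1 gives $\alpha^*=\frac12$ for large $R$. The complex-eigenvalue bounds of [5, Theorems 6 and 7] use $h_V$ in a single direction and would give zero here. They therefore cannot hold as stated, and we do not use them.

## V. Two single-input cases

The disturbance set in Theorem 2 is designed for the purpose, and it may depend on $R$ and $\rho$. This section gives two results for a fixed disturbance set.

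### A. The attack enters through the actuator and $r\le1$

**Theorem 3.** Let Assumption 1 hold with $m=1$, $U=[-1,1]$ and $W=BU$. Suppose that $r\le1$ and that the spectrum is badly approximable. Then, for large $R$ and for $\rho$ near one, $1-\alpha^*(W,R,\rho)$ has the order given in (10).

*Proof.* Here $W=V$ and $\bar\alpha=1$. Theorem 1 gives the upper bound on the loss. For $r=0$, the proof of Theorem 2 used this very set. It remains to prove the lower bound for $r=1$.

Let $q$ be the order of the torsion subgroup of $\Gamma$. Then $\lambda_i^q=e^{\mathrm in_i\theta}$ for integers $n_i$ and some $e^{\mathrm i\theta}\in\Gamma$ with $|e^{\mathrm ij\theta}-1|\ge c/j$ for $j\ge1$. The continued fraction of $\theta/2\pi$ has bounded partial quotients. Hence any $M$ consecutive multiples of $\theta$ are $C/M$-dense modulo $2\pi$.

Let $\Sigma(y)$ multiply $z_i$ by $e^{\mathrm in_iy}$, so that $S^{q\ell}=\Sigma(\ell\theta)$ on $E$. By reachability, $B$ has a non-zero component in the first level of each chain. Choose a unit vector $z^0\perp B$ in the first level of a chain with $n_i\ne0$. Choose a unit vector $e\in E_*$ with $B^\top e\ne0$.

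The function $B^\top\Sigma(y)z^0$ has a simple zero at $y=0$. For small $|s|$, the function $B^\top\Sigma(y)(z^0+se)$ therefore has a zero at some $y=O(|s|)$. Take $L=\lceil CN\rceil$ and $b$ large. By density, for $|s|\le1/b$ every interval $(t,t+L]$ contains a time $\tau$ with

$$
|B^\top S^\tau(z^0+se)|\le1/N,\qquad |B^\top S^\tau e|\ge c_2:=\tfrac12|B^\top e| .
$$

Suppose that an RCI set exists at $\alpha=1-\varepsilon$, where $\varepsilon=c_1N^{-2}$. Take the seminorm $F$ of Lemma 1. The function $F(z)-\alpha|B^\top z|$ is convex. For $\delta=b/N$ and $b\ge3/c_2$, it follows that

$$
\tfrac12\big[f_\tau(s+\delta)+f_\tau(s-\delta)\big]-f_\tau(s)\ge\alpha\Big(c_2\delta-\frac1N\Big)\ge\frac1N .
$$

Since $D(z)=\varepsilon|B^\top z|$, each time step lowers $f_t$ by at most $C\varepsilon$ on $[-2,2]$. For $c_1$ small, the total over $L$ steps is at most $1/(2N)$. Both conditions of Lemma 4 thus hold with $\sigma=1/(2NL)$.

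Here $T\asymp N^3$ and $\sigma T=N/2$. The lemma gives $\rho-1\le CN^{-3}$ and $R\ge cN^{3d-2}$. Taking the smallest large $N$ that violates one of these inequalities proves the lower bound. ∎

### B. The characteristic polynomial has a dominant constant term

For a class of exponentially unstable plants, the critical scaling can be found exactly. The result is in the spirit of [17], which identifies plants for which nonlinear control gives no advantage. In this subsection $\rho=R=1$, and the spectral radius of $A$ is unrestricted.

Let $m=1$, let $(A,B)$ be reachable, let $U=[u_-,u_+]$, and let $W$ be a PC-set. Let $K$ be the gain that makes $A+BK$ nilpotent, and put

$$
\xi_j^\top=K(A+BK)^{j-1},\qquad
\alpha_0=\frac{u_+-u_-}{\sum_{j=1}^n[h_W(\xi_j)+h_W(-\xi_j)]} .
$$

**Theorem 4.** Suppose that $\det(\lambda I-A)=\sum_{j=0}^na_j\lambda^j$ satisfies $|a_0|>\sum_{j=1}^n|a_j|$. Then $\alpha^*\le\alpha_0$. Equality holds if $X$ contains

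$$
\Omega=\bar x\oplus\alpha_0\bigoplus_{j=0}^{n-1}(A+BK)^jW,
$$

where $\bar u=u_+-\alpha_0\sum_jh_W(\xi_j)$ and $\bar x=(I-A)^{-1}B\bar u$.

*Proof.* The hypothesis makes $I-A$ invertible. The feedback $u=\bar u+K(x-\bar x)$ keeps $\Omega$ invariant at $\alpha=\alpha_0$, and its range on $\Omega$ is exactly $U$.

Conversely, take a bounded RCI set, a feedback for it, and an initial state in it. Put $y_t=u_t-Kx_t$. The determinant identity

$$
\det(\lambda I-A)=\lambda^n\big(1+K(\lambda I-A-BK)^{-1}B\big)
$$

shows that $\xi_j^\top B=a_{n-j}$. Hence

$$
u_{t+n}=a_0y_t+\sum_{j=1}^na_jy_{t+j}+\sum_{j=1}^n\xi_j^\top w_{t+n-j}.
$$

Let $\ell<\infty$ be the length of the smallest interval that contains $y_t$ for all times and all disturbances. The value $y_t$ is fixed before $w_t,\dots,w_{t+n-1}$ are chosen. The attacker can therefore first bring $a_0y_t$ arbitrarily close to its supremum, and then maximize the last sum. It can do the same for the infimum. Subtracting the two outcomes gives

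$$
u_+-u_-\ge\Big(|a_0|-\sum_{j=1}^n|a_j|\Big)\ell+\alpha\sum_{j=1}^n[h_W(\xi_j)+h_W(-\xi_j)].
$$

Thus $\alpha\le\alpha_0$. ∎

## VI. Illustrative examples and applications

### A. Integrators and oscillators under actuator attack

Table I lists consequences of Theorem 3. In it, "irrational" means that the angle divided by $2\pi$ is badly approximable.

**Table I.** Order of $1-\alpha^*$ for reachable single-input plants with $U=[-1,1]$ and $W=BU$.

| Plant | $(r,d)$ | $\rho=1$, large $R$ | $R\to\infty$, $\rho$ near 1 |
|---|---|---|---|
| Oscillator, rational angle | $(0,1)$ | $0$ | $\rho-1$ |
| Oscillator, irrational angle | $(1,1)$ | $R^{-2}$ | $(\rho-1)^{2/3}$ |
| Chain of $d\ge2$ integrators | $(0,d)$ | $R^{-1/(d-1)}$ | $\rho-1$ |
| Double integrator and rational oscillator | $(0,2)$ | $R^{-1}$ | $\rho-1$ |
| Double integrator and irrational oscillator | $(1,2)$ | $R^{-1/2}$ | $(\rho-1)^{2/3}$ |

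The third row explains the gap observed in [5] for the double integrator. The eigenvector bound 1 is the correct limit, and the shortfall is an effect of the finite state set, of order $1/R$.

### B. An unstable plant with real eigenvalues

The first example of [5] has

$$
A=\begin{bmatrix}1.2&1\\0&-1.5\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1\end{bmatrix},
$$

with $U=[-0.5,1]$, $W=[-1,1]^2$ and $X=[-5,5]\times[-2,2]$. Its characteristic polynomial $\lambda^2+0.3\lambda-1.8$ meets the hypothesis of Theorem 4. We find

$$
\xi_1=-\frac{(1.44,\,-0.525)^\top}{1.27},\qquad \xi_2=-\frac{(2.16,\,2.07)^\top}{1.27}.
$$

The set $\Omega$ lies within $0.5$ of $\bar x=(-0.625,\,0.1)^\top$ in each coordinate, so it is contained in $X$. Hence

$$
\alpha^*=127/826\approx0.154 .
$$

The best closed-form bound in [5] is $0.286$, and the computed 16-step value there is $0.188$.

### C. Adversarial attack strategies

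The proof of Lemma 4 can be read as an attack. The attacker pushes in the direction $S^t(z^0+se)$ and lets $s$ perform a random walk with steps of size about $1/N$. These steps have mean zero, so the controller cannot profit from them. After about $N^2$ steps, the attacker returns $s$ to zero along the longest Jordan chain, where this is cheapest.

Tests along a single trajectory of the dual dynamics can miss this effect entirely. Let $A$ be a planar rotation, $U=[-1,1]$, $W=BU$ and $\rho=1$. The sets $S_k$ of [5, Proposition 3] contain the origin for every $k$ whenever $\alpha\le1$ and $RX\supseteq|B|\,\mathbb B$. Yet for a badly approximable angle and large $R$, Theorem 3 excludes every RCI set once $\alpha>1-cR^{-2}$.

## VII. Conclusions and future work

For plants of spectral radius one and their slightly unstable multiples, we have given a closed-form guarantee that a robust policy exists. Under the assumptions of Theorem 2, it is optimal up to constants in the worst case over disturbance shapes. The required size of the state set is governed jointly by the longest Jordan chain and by the small divisors of the spectrum.

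The constants depend on the plant and have not been optimized. We do not know the sharp rate without Assumption 2, nor the sharp rate for the particular set $W=BU$ when $r\ge2$. Exponentially unstable plants that are covered neither by Theorem 1 nor by Theorem 4 are also not treated here.

## Appendix

### A. Proof of Lemma 2

*Step 1: the weights.* Let $\Lambda=\Gamma_{\lfloor N/2\rfloor}$, $\ell=\lceil12/\gamma_N\rceil$ and $L=2\ell-1$. We claim that some probability vector $\omega$ satisfies

$$
\sum_{t=0}^{L-1}\omega_t\chi^t=0\qquad(\chi\in\Lambda\setminus\{1\}). \tag{11}
$$

If not, separation gives a real-valued sum $P(t)=\sum_{\chi\in\Lambda\setminus\{1\}}c_\chi\chi^t$ that is positive for $0\le t<L$.

Let $\nu$ be the law of the sum of two independent uniform variables on $\{0,\dots,\ell-1\}$. Then $|\sum_t\nu_t\chi^t|\le4(\ell|\chi-1|)^{-2}$. The points of $\Lambda$ are $\gamma_N$-separated. Hence, for every $\chi_0\in\Lambda$,

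$$
\sum_{\chi\in\Lambda\setminus\{\chi_0\}}\Big|\sum_t\nu_t(\chi/\chi_0)^t\Big|\le2\sum_{j\ge1}\frac{\pi^2}{(j\ell\gamma_N)^2}\le\frac14 .
$$

Let $\chi_0$ maximize $|c_\chi|$. Using this estimate at $\chi_0$ and at 1, we obtain

$$
\tfrac34|c_{\chi_0}|\le\Big|\sum_t\nu_tP(t)\chi_0^{-t}\Big|\le\sum_t\nu_tP(t)\le\tfrac14|c_{\chi_0}| .
$$

So $P=0$, a contradiction. This proves (11).

*Step 2: a positive kernel.* Let $M=\lfloor N/4\rfloor$. For $\chi\in\Gamma$, let $\operatorname{len}\chi$ be the least $j$ with $\chi\in\Gamma_j$. Put

$$
a_\chi=\max(M-\operatorname{len}\chi,\,0),\qquad
\phi(t)=\frac{\big|\sum_\chi a_\chi\chi^t\big|^2}{\sum_\chi a_\chi^2}.
$$

Then $\phi\ge0$, its mean is one, and its frequencies lie in $\Gamma_{2M-2}$. For each unit-circle eigenvalue $\lambda$,

$$
0\le1-\mathbf M_t[\phi(t)\lambda^t]
=\frac{\sum_\chi(a_\chi-a_{\lambda\chi})^2}{2\sum_\chi a_\chi^2}
\le\frac{2\,\#\Gamma_M}{M^2\,\#\Gamma_{\lfloor M/2\rfloor}}\le\frac C{N^2}.
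$$

Thus $Q=\mathbf M_t[\phi(t)S^t]$ satisfies $\|Q-I\|\le CN^{-2}$.

*Step 3: convexity.* By (11), averaging with $\omega$ agrees with $\mathbf M$ on all sums with frequencies in $\Lambda$. Therefore $\sum_t\omega_t\phi(s-t)=1$ for every $s$, and

$$
S^tQz=\mathbf M_s[\phi(s-t)S^sz],\qquad S^sQz=\sum_t\omega_t\phi(t-s)S^tz .
$$

Apply the sublinear function $h_Y$ to both identities. Average the first with the weights $\omega_t$ and the second with $\mathbf M_s$. This gives

$$
\sum_t\omega_th_Y(S^tQz)\le\bar h_Y(z),\qquad \bar h_Y(Qz)\le\sum_t\omega_th_Y(S^tz).
$$

Replacing $Qz$ by $z$ changes each left side by at most $CN^{-2}|z|\max_{y\in Y}|y|$. ∎

### B. Proof of Lemma 3

Fix a smooth function $\beta$ equal to one on $(-\infty,\frac14]$ and to zero on $[\frac12,\infty)$.

(a) Consider a chain of length $d_i$, and let $\partial$ denote the forward difference in $t$. The last coordinate of $(I+J)^tx$ is a polynomial $P(t)$, and its $j$th coordinate is $\partial^{d_i-j}P(t)$. For $0\le t\le2T$ and $0\le k\le d_i$,

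$$
|\partial^kP(t)|\le CT^{d_i-k}\|x\|_T .
$$

By the Leibniz rule, $\tilde P(t)=\beta(t/T)P(t)$ obeys the same bounds. On each chain, put

$$
\tilde x_t^{(j)}=(\rho\lambda_i)^t\,\partial^{d_i-j}\tilde P(t).
$$

Then $\tilde x_0=x$, $|\tilde x_t|\le CT^d\|x\|_T$, and $\tilde x_t=0$ for $t\ge T/2$. The defect $v_t=\tilde x_{t+1}-\rho A\tilde x_t$ lies in the first level, where it equals $(\rho\lambda_i)^{t+1}\partial^{d_i}\tilde P(t)$. So $|v_t|\le C\|x\|_T$.

Choose $K$ with $A+BK$ nilpotent, and apply $u_t=\rho K(x_t-\tilde x_t)$. Then

$$
x_{t+1}-\tilde x_{t+1}=\rho(A+BK)(x_t-\tilde x_t)-v_t .
$$

This error starts at zero, is bounded by $C\|x\|_T$, and vanishes by time $\lceil T/2\rceil+n\le T$.

(b) Put $p_1(t)=\beta(t/T)$ and $p_{j+1}(t)=p_j(t-1)-p_j(t)$, so that $|p_j|\le CT^{1-j}$ for $j\le d+1$. Define

$$
q_t=S^t\sum_{j=1}^dp_j(t)J^{j-1}e .
$$

Then $q_0=e$, $q_T=0$, and the first two bounds hold. Substitution gives

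$$
A^\top q_{t+1}-q_t=-p_{d+1}(t+1)\,S^tJ^{d-1}e,
$$

which proves the third. ∎

### C. Proof of Lemma 4

By (5) and the first condition,

$$
f_{t+1}(s)\ge\rho f_t(s)-b\sigma(1+|s|). \tag{12}
$$

Each $f_t$ is convex and non-negative. So, for every $s$, the left side of the second condition is at least $f_t(s)-b\sigma L(1+|s|)$. Use this bound for $|s|>1/b$ and the second condition for $|s|\le1/b$. For all $s$, we obtain

$$
\tfrac12\big[f_{t+L}(s+\delta)+f_{t+L}(s-\delta)\big]\ge f_t(s)+\sigma L(1-3b^3s^2).
$$

Let $s_j$ be the symmetric random walk from zero with steps $\pm\delta$. Put $M=\lfloor1/(6b^3\delta^2)\rfloor$, so that $ML\asymp T$. For $j\le M$ we have $3b^3\,\mathbb Es_j^2\le\frac12$. Iterating the last inequality gives

$$
\mathbb Ef_{t+ML}(s_M)\ge f_t(0)+\tfrac12\sigma ML,\qquad \mathbb E|s_M|\le1 . \tag{13}
$$

*The bound on $\rho$.* The sequence $y_k=\mathbb Ef_{ML+k}(s_M)$ is bounded by $2R$. By (12), it satisfies $y_{k+1}\ge\rho y_k-2b\sigma$. This is possible only if $(\rho-1)y_0\le2b\sigma$. Since $y_0\ge\frac12\sigma ML$, we get $\rho-1\le4b/(ML)\le C/T$.

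*The bound on $R$.* Take the vectors $q_k$ of Lemma 3(b) for the length $T'=\lfloor c'T\rfloor$, where $c'>0$ is small. For any $t'$ and $s$, put $\zeta_k=S^{t'}(S^kz^0+sq_k)$. Then

$$
|A^\top\zeta_{k+1}-\zeta_k|\le C|s|\,T'^{-d}
$$

and

$$
D(\zeta_k)\le D(\Pi\zeta_k)+b|\zeta_k-\Pi\zeta_k|\le C\sigma(1+|s|)+C|s|/T' .
$$

The seminorm $F$ is $R$-Lipschitz. Summing (5) along this path therefore gives

$$
f_{t'+T'}(0)\ge f_{t'}(s)-C(1+|s|)\big(RT'^{\,1-d}+\sigma T'+1\big).
$$

Take $t'=t+ML$ and $s=s_M$, and use (13):

$$
f_{t+ML+T'}(0)-f_t(0)\ge\tfrac12\sigma ML-C\big(RT'^{\,1-d}+\sigma T'+1\big).
$$

The right side does not depend on $t$, and $f_t(0)$ is bounded. The right side is thus non-positive.

Choose $c'$ so small that $C\sigma T'\le\sigma ML/8$. When $\sigma T$ is large, we also have $C\le\sigma ML/8$. It follows that $CRT'^{\,1-d}\ge\sigma ML/4$, that is, $R\ge c\,\sigma T^d$. ∎

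### D. Proof of Proposition 1

(a) A full-dimensional ellipsoid has a small ball as a Minkowski summand, so $h_V-c|\cdot|$ is convex. Restriction to $E$ and averaging over $G$ preserve this property.

(b) Let $v=\Pi B$ and $k=\dim E$. Up to a positive factor and a linear term,

$$
\bar h_V(z)=\int_G|z^\top gv|\,dg .
$$

The identity component $G_0$ of $G$ is a torus of positive dimension, and it contains $S^q$ for some $q\ge1$. By single-input reachability, $S|_E$ has distinct eigenvalues and $v$ has a non-zero component in each eigenspace. By hypothesis, the $q$th powers of these eigenvalues are also distinct. A Vandermonde determinant then shows that $G_0v$ spans $E$.

Take a non-zero element $Z$ of the Lie algebra of $G_0$. It is skew-symmetric and commutes with $G_0$, so $Zgv$ is non-zero and orthogonal to $gv$. For each $i$, the function

$$
(g_1,\dots,g_{k-1})\mapsto\det(g_1v,\dots,g_{k-1}v,\,Zg_iv)
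$$

is therefore not identically zero. These functions are analytic on the connected manifold $G_0^{k-1}$, so there is a tuple at which none vanishes.

Let $z^0\in E$ be a unit vector orthogonal to $g_1v,\dots,g_{k-1}v$. Each $g_i$ is then a regular zero of $g\mapsto z^{0\top}gv$. Choose a smooth weight $0\le\psi\le1$ on $G$ that is positive at each $g_i$ and supported close to these points.

Split the integral using $\psi$ and $1-\psi$. The second part is convex in $z$. By the coarea formula, the first part is smooth near $z^0$, with Hessian form

$$
\xi\mapsto2\int_{\{g:\,z^\top gv=0\}}\frac{\psi(g)\,(\xi^\top gv)^2}{|\nabla_g(z^\top gv)|}.
$$

At $z=z^0$, this vanishes only if $\xi$ is orthogonal to every $g_iv$, that is, parallel to $z^0$. By continuity and homogeneity, it dominates a positive multiple of the Hessian of $|z|$ on a cone around $z^0$. ∎

## References

[1] D. P. Bertsekas, "Infinite time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, 1972.

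[2] M. Schulze Darup, R. M. Schaich and M. Cannon, "How scaling of the disturbance set affects robust positively invariant sets for linear systems," arXiv:1606.01005.

[3] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] P. A. Trodden, J. M. Maestre and H. Ishii, "Actuation attacks on constrained linear systems: A set-theoretic analysis," arXiv:1911.06736.

[5] P. Trodden, J. M. Maestre and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630.

[6] Y. Yang, E. D. Sontag and H. J. Sussmann, "Global stabilization of linear discrete-time systems with bounded feedback," *Syst. Control Lett.*, vol. 30, 1997.

[7] X. Wang, A. Saberi, H. F. Grip and A. A. Stoorvogel, "Control of linear systems with input saturation and non-input-additive sustained disturbances: Discrete-time systems," in *Proc. Amer. Control Conf.*, 2012.

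[8] Y. Chitour, M. Harmouche and S. Laghrouche, "$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design," arXiv:1411.6262.

[9] F. Blanchini, F. Rinaldi and W. Ukovich, "Least inventory control of multistorage systems with non-stochastic unknown inputs," *IEEE Trans. Robot. Autom.*, vol. 13, 1997.

[10] J.-B. Bouvier and M. Ornik, "Resilience of linear systems to partial loss of control authority," arXiv:2209.08034.

[11] A. Fedorov and A. Ovseevich, "Asymptotic control theory for a system of linear oscillators," arXiv:1308.6090.

[12] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

[13] P. P. Korovkin, *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[14] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

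[15] W. M. Schmidt, *Diophantine Approximation*. Springer, 1980.

[16] A. Baker, *Transcendental Number Theory*. Cambridge University Press, 1975.

[17] M. A. Dahleh and J. S. Shamma, "Rejection of persistent bounded disturbances: Nonlinear controllers," *Syst. Control Lett.*, vol. 18, 1992.
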